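\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\EDw}{\mathrm{ED}_{\mathrm{within}}}
\newcommand{\EDb}{\mathrm{ED}_{\mathrm{between}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Edge Density Property of the Inverse Covariance Matrix-based Financial Adjacency Matrix}
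\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a multi-level factor model, the negative entries of the inverse covariance matrix carry information about latent local groups.
Oh and Kim (2024) formalized this through an adjacency matrix whose edge density stays positive within groups and vanishes between groups.
This study gives a short proof of their theorem under the same assumptions and with the same rates.
The within-group bound follows from one weighted average of the entries and the Cauchy--Schwarz inequality, and the between-group bound follows from one block of a matrix identity.
We also find that two constants in the original statement are incorrect for some admissible models.
We prove the theorem with corrected constants for all models, and we show by examples that both corrections are needed.
\end{abstract}

\section{Introduction}

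Asset returns are driven both by global factors and by local factors that act on a country, a sector, or some other subset of the market.
Procedures that exploit this structure, such as the large volatility matrix estimator of \citet{choi2023}, need the group memberships as an input.
These memberships are hard to read from the covariance matrix, because the global factors dominate it.

Several lines of work point to the precision matrix instead.
With one factor, positive loadings, and uncorrelated errors, all of its off-diagonal entries are negative \citep{wermuth2014}.
With several latent variables, it is modeled as a sparse matrix minus a low-rank matrix \citep{chandrasekaran2012}.
\citet{brownlees2022} and \citet{shi2024} recover communities from models in which a group structure is imposed directly on the precision matrix.
The work closest to ours is \citet{oh2024}, who derive such a structure from a multi-level factor model.
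They collect the negative entries of the precision matrix in the inverse covariance matrix-based financial adjacency matrix (IFAM).
Their main theorem states that, after thresholding, IFAM has a non-vanishing edge density within each group and a vanishing edge density between groups.
Their proof, the only one we know, uses two infinite matrix series, a lemma based on coverings of the sphere \citep{boroczky2003}, and a blockwise expansion over pairs of groups.

In this paper, we prove the theorem without these devices.
The intuition is that the precision matrix $\bOmega$ nearly annihilates the factor loadings.
Specifically, if $b$ is a local loading vector, then $\sum_{i,j}b_ib_j\bOmega_{ij}$ is close to zero.
The sparse idiosyncratic part of $\bOmega$ contributes a positive constant to this sum, so the factor part must cancel it.
Since the weights $b_ib_j$ are nonnegative and the factor part has a bounded Frobenius norm on the group, the cancellation requires many negative entries.
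The last step is the truncation argument of \citet{paley1932}.
From \citet{oh2024} we retain the Sherman-Morrison-Woodbury formula as the starting point, as well as the idea of counting separately the pairs affected by idiosyncratic links between groups.
We use none of their lemmas.

The theorem cannot be proved exactly as printed, because its within-group inequality is false for some models that satisfy its assumptions.
Its density constant depends on the unit of the returns and can exceed one, and its threshold is too high when there are many global factors.
We prove the theorem for all models with these two constants corrected, and with no other change.
The printed statement follows verbatim whenever the idiosyncratic covariance matrix has norm at most one and $r_c+r_G<16r_G^2$, where $r_c$ and $r_G$ are the numbers of global and local factors.
The latter condition always holds for $r_c\le14$, and it cannot be weakened.

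Section \ref{sec:IFAM} presents the model and the results.
Section \ref{sec:sharp} shows that the corrections are necessary, and Section \ref{sec:conclusion} concludes.
The proofs are collected in the Appendix.

\section{Inverse covariance matrix-based financial adjacency matrix}\label{sec:IFAM}

\subsection{Model setup}

For a matrix $A$ and index sets $S$ and $S'$, we write $[A]_{S,S'}$ for the corresponding submatrix and $[A]_S=[A]_{S,S}$.
A dot stands for all indices.
The spectral, Frobenius, and elementwise maximum norms are $\norm{\cdot}_2$, $\norm{\cdot}_F$, and $\norm{\cdot}_{\max}$, and the extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$.
The letter $C$ denotes a constant that depends only on the constants in Assumption \ref{ass:main} and may change from line to line.

The $p$ assets are partitioned into groups, and $g_i$ is the group containing asset $i$.
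The returns follow
\begin{equation*}
  y_{it}=b_i^{c\top}f_t^c+b_i^{g_i\top}f_t^{g_i}+u_{it},
\end{equation*}
where $f_t^c$ consists of $r_c$ global factors and $f_t^G$ consists of the $r_G\ge1$ local factors of group $G$.
Let $\bB$ be the loading matrix, with one row for each asset and one column for each factor.
Thus, a column belonging to a local factor of $G$ is zero outside $G$.
With $\bSigma_F$ and $\bSigma_u$ denoting the covariance matrices of the factors and the idiosyncratic errors, we set
\begin{equation*}
  \bSigma=\bB\bSigma_F\bB^\top+\bSigma_u,\qquad \bOmega=\bSigma^{-1},\qquad W=\bSigma_u^{-1}.
\end{equation*}

\subsection{Edge densities within and between groups}

IFAM is the matrix $A_{\bOmega}$ with entries $[A_{\bOmega}]_{i,j}=\max(-\bOmega_{ij},0)$.
For a group $G$ and a threshold $\tau$, let $\EDw(G,\tau)$ and $\EDb(G,\tau)$ be the proportions of pairs $(i,j)$ in $G\times G$ and in $G\times G^c$, respectively, for which $[A_{\bOmega}]_{i,j}\ge\tau$.
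We work under Assumption 1 of \citet{oh2024}, which we restate.

\begin{assumption}\label{ass:main}
There are constants $v\in(0,1)$ and $0<C_1\le C_2$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item The columns of $\bB$ have unit length. The entries of $b_i^c$ lie in $[C_1p^{-1/2},C_2p^{-1/2}]$, and those of $b_i^{g_i}$ lie in $[C_1p^{-v/2},C_2p^{-v/2}]$.
\item The $r_c$ largest eigenvalues of $\bSigma_F$ lie in $[C_1p,C_2p]$, and the others lie in $[C_1p^v,C_2p^v]$. The eigenvalues of $\bSigma_u$ lie in $[C_1,C_2]$.
\item The eigenvalues of $\bB^\top\bB$ lie in $[C_1,C_2]$.
\item For each group $G$, every row of $[W]_G$ has at most $s_g=O(1)$ nonzero entries, and $[W]_{G,G^c}$ has at most $s_b=O(p^{\gamma_{s_b}})$ nonzero entries in total, where $\gamma_{s_b}<\min(v/3,(1-v)/4)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:basic}
Condition (a) gives $C_2^{-2}p^v\le|G|\le C_1^{-2}p^v$.
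Any two local columns of the same group therefore have inner product at least $C_1^2/C_2^2$, so $r_GC_1^2/C_2^2\le\norm{\bB^\top\bB}_2$.
Hence, $r_G$ is bounded by (c), and the same argument bounds $r_c$.
We take $s_b\ge1$.
This loses nothing: when $W$ has no nonzero entry between groups, the proof of \eqref{eq:between} below gives density zero.
\end{remark}

The results are expressed through
\begin{gather*}
  \lambda_G=\sigma_{\min}([W]_G),\qquad \Lambda_G=\sigma_{\max}([W]_G),\qquad D=\sigma_{\max}(\bB^\top W\bB),\\
  C_G=|G|\,\norm{[\bB]_{G,\cdot}}_{\max}^2,\qquad R_G=r_c+r_G,\qquad \eta_p=(p^{v-1}+s_bp^{-v})^{1/2}.
\end{gather*}
All of these except $\eta_p$ are bounded away from zero and infinity, and $C_G\ge1$ because the local columns have unit length.
Assumption \ref{ass:main}(d) gives $s_b\eta_p\to0$.
Our main result bounds the two edge densities as follows.

\begin{thm}\label{thm:main}
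Under Assumption \ref{ass:main}, there is a constant $C$ such that, for all sufficiently large $p$, every group $G$, and every $\theta\in(0,1)$,
\begin{align}
  \EDw\left(G,\ \theta\,\frac{r_G\lambda_G^2}{D|G|}\right)&\ \ge\ \frac{(1-\theta)^2\lambda_G^2}{r_GC_G^2\Lambda_G^2}-C\eta_p,\label{eq:within}\\
  \EDb\left(G,\ Cs_b\eta_p\,p^{-v}\right)&\ <\ Cs_bp^{-1}.\label{eq:between}
\end{align}
\end{thm}

Theorem \ref{thm:main} provides a range of thresholds of order $p^{-v}$ at which a fixed proportion of the within-group edges survives, while the proportion of between-group edges tends to zero.
We now compare it with Theorem 1 of \citet{oh2024}.
That theorem asserts the existence of positive $\epsilon_{1,p}=o(p^{-v})$, $\epsilon_{2,p}=O(s_gp^{-v})$, $\epsilon_{3,p}=o(p^{-v})$, and $\epsilon_{4,p}=O(s_bp^{-1})$ such that
\begin{align}
  \EDw\left(G,\ \delta_G|G|^{-1}-\epsilon_{1,p}\right)&>\frac{\gamma_G^2}{s_g^4R_G^6}-\epsilon_{2,p},\label{eq:OK-within}\\
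  \EDb\left(G,\ \epsilon_{3,p}\right)&<\epsilon_{4,p},\label{eq:OK-between}
\end{align}
where
\begin{equation*}
  \delta_G=\frac{\lambda_G^2\sqrt{R_G}}{4D}\qquad\text{and}\qquad
  \gamma_G=\frac{\lambda_G^2}{16\norm{[W]_G}_{\max}^2C_GD}.
\end{equation*}
The corrected constants are
\begin{equation*}
  \delta_G^*=\frac{\lambda_G^2\sqrt{\min(R_G,\,16r_G^2-1)}}{4D}\qquad\text{and}\qquad \gamma_G^*=D\gamma_G.
\end{equation*}

\begin{corollary}\label{cor:OK}
Under Assumption \ref{ass:main}, for every group $G$, inequalities \eqref{eq:OK-within} and \eqref{eq:OK-between} hold with $(\delta_G^*,\gamma_G^*)$ in place of $(\delta_G,\gamma_G)$ and with $\epsilon_{1,p},\ldots,\epsilon_{4,p}$ of the stated orders.
In particular, they hold with the original constants whenever $R_G<16r_G^2$ and $D\ge1$.
\end{corollary}

\begin{remark}
The condition $D\ge1$ only fixes the unit of the returns.
It holds whenever $\norm{\bSigma_u}_2\le1$, and $\gamma_G^*$ is the value that $\gamma_G$ takes in the unit for which $D=1$.
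\end{remark}

\subsection{Estimating IFAM from observed data}

In applications, $\bOmega$ is replaced by an estimator $\widehat{\bOmega}$.
The next statement is the correspondingly corrected form of Theorem 2 of \citet{oh2024}.

\begin{thm}\label{thm:sample}
If Assumption \ref{ass:main} holds and $\norm{\widehat{\bOmega}-\bOmega}_{\max}=o(p^{-v})$, then Corollary \ref{cor:OK} remains true for the edge densities of $A_{\widehat{\bOmega}}$.
\end{thm}

The construction of estimators with this accuracy is a separate question, which we do not revisit.

\section{Necessity of the corrections}\label{sec:sharp}

The following proposition shows that neither condition in the last sentence of Corollary \ref{cor:OK} can be dropped.
It is not used in the proofs of the preceding results.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In any model satisfying Assumption \ref{ass:main}, multiplying $\bSigma_F$ and $\bSigma_u$ by a sufficiently large constant preserves the assumption and makes \eqref{eq:OK-within} false.
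\item For any positive integers $r_c$ and $q$ with $r_c+q\ge16q^2$, there is a model satisfying Assumption \ref{ass:main}, with $r_c$ global factors, $r_G=q$ for all $G$, and $D=\sigma_{\max}(\bB^\top\bB)\in[1,2]$, in which \eqref{eq:OK-within} is false.
\end{enumerate}
\end{proposition}

Both problems originate in the proof of Lemma 1 of \citet{oh2024}.
There, $\norm{[\bB]_{G,\cdot}}_F^2$ is bounded below by $R_G$, although it equals $r_G+O(p^{v-1})$.
In addition, a factor $\sigma_{\min}(\bB^\top W\bB)$ is lost in the count of rows with large norm.
Repairing these two steps in their formulas gives the threshold constant $\delta_Gr_G/R_G$ and a density constant of at most $\sigma_{\min}(\bB^\top W\bB)\gamma_G$.
These do not exceed $\delta_G^*$ and $\gamma_G^*$, so Corollary \ref{cor:OK} contains that version of the theorem as well.

\section{Conclusion}\label{sec:conclusion}

This study gives an elementary proof of the edge density property of IFAM.
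The proof rests on two facts: the precision matrix nearly annihilates the loadings, and each group interacts only weakly with the factors that are not its own local factors.
The common sign of the local loadings then turns an average into a lower bound on the number of within-group edges.
The argument also determines the numbers of global and local factors for which the original threshold is always valid.

\begin{thebibliography}{9}

\bibitem[B\"or\"oczky and Wintsche(2003)]{boroczky2003}
B\"or\"oczky, K., Jr. and Wintsche, G. (2003).
Covering the sphere by equal spherical balls.
In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer.

\bibitem[Brownlees et~al.(2022)]{brownlees2022}
Brownlees, C., Gu{\dh}mundsson, G.~S., and Lugosi, G. (2022).
Community detection in partial correlation network models.
\emph{Journal of Business \& Economic Statistics}, 40(1):216--226.

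\bibitem[Chandrasekaran et~al.(2012)]{chandrasekaran2012}
Chandrasekaran, V., Parrilo, P.~A., and Willsky, A.~S. (2012).
Latent variable graphical model selection via convex optimization.
\emph{The Annals of Statistics}, 40(4):1935--1967.

\bibitem[Choi and Kim(2023)]{choi2023}
Choi, S.~H. and Kim, D. (2023).
Large volatility matrix analysis using global and national factor models.
\emph{Journal of Econometrics}, 235(2):1917--1933.

\bibitem[Oh and Kim(2024)]{oh2024}
Oh, M. and Kim, D. (2024).
Property of inverse covariance matrix-based financial adjacency matrix for detecting local groups.
arXiv:2412.05664.

\bibitem[Paley and Zygmund(1932)]{paley1932}
Paley, R.~E.~A.~C. and Zygmund, A. (1932).
On some series of functions, (3).
\emph{Proceedings of the Cambridge Philosophical Society}, 28:190--205.

\bibitem[Shi et~al.(2024)]{shi2024}
Shi, D., Wang, T., and Ying, Z. (2024).
Simultaneous identification of sparse structures and communities in heterogeneous graphical models.
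arXiv:2405.09841.

\bibitem[Wermuth and Marchetti(2014)]{wermuth2014}
Wermuth, N. and Marchetti, G.~M. (2014).
Star graphs induce tetrad correlations: for Gaussian as well as for binary variables.
\emph{Electronic Journal of Statistics}, 8:253--273.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $X=W\bB$, $\Phi=\bB^\top W\bB$, and $M=(\Phi+\bSigma_F^{-1})^{-1}$.
The Sherman-Morrison-Woodbury formula reads
\begin{equation*}
  \bOmega=W-K,\qquad\text{where } K=XMX^\top.
\end{equation*}
Since $M$ and $\bOmega$ are positive definite, $0\preceq K\preceq W$.
By Assumption \ref{ass:main}(b)--(c), the matrices $W$, $\bB$, $X$, $\Phi$, $\Phi^{-1}$, and $M\preceq\Phi^{-1}$ have spectral norm at most $C$.

For a group $G$, let $\cI$ index its $r_G$ local factors, and let $L=[\bB]_{G,\cI}$.
Define
\begin{equation*}
  \bar G=\{j: W_{ij}\ne0\text{ for some } i\in G\}.
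\end{equation*}
Then $G\subset\bar G$ and $|\bar G\setminus G|\le s_b$.
Note also that $p^{-v}\le\eta_p$, and that $\eta_p\le1$ for large $p$.

\begin{lemma}\label{lem:basic}
We have $\norm{\Phi M-\bI}_2\le Cp^{-v}$ and, for every group $G$, $\norm{[X]_{G,\cI^c}}_F\le C\eta_p$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:basic}.}
The first bound follows from $\Phi M-\bI=-\bSigma_F^{-1}M$.
For the second, write $[X]_{G,\cI^c}=[W]_{G,\bar G}[\bB]_{\bar G,\cI^c}$.
A row of $[\bB]_{\bar G,\cI^c}$ indexed by $G$ contains only global loadings, so its squared norm is at most $Cp^{-1}$.
There are at most $s_b$ other rows, each with squared norm at most $Cp^{-v}$.
Hence, $\norm{[\bB]_{\bar G,\cI^c}}_F^2\le C\eta_p^2$.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We begin with \eqref{eq:within}.
We average $K$ over $G\times G$ with the weights $Q=LL^\top$, which satisfy $0\le Q_{ij}\le r_GC_G/|G|$.
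Since $[\Phi]_{\cI}=L^\top[W]_GL\succeq\lambda_GL^\top L$, we have $\norm{L}_2^2\le D/\lambda_G$ and $\tr[\Phi]_{\cI}\ge r_G\lambda_G$.
Together with $\bB^\top K\bB=\Phi M\Phi$ and Lemma \ref{lem:basic}, this gives
\begin{equation}\label{eq:moments}
  \sum_{i,j\in G}Q_{ij}=\norm{L^\top\mathbf 1}_2^2\le\frac{D|G|}{\lambda_G},
  \qquad
  \sum_{i,j\in G}Q_{ij}K_{ij}=\tr[\Phi M\Phi]_{\cI}\ge r_G\lambda_G-Cp^{-v},
\end{equation}
where $\mathbf 1$ is the vector of ones.

By Lemma \ref{lem:basic}, $[K]_G$ differs from $[X]_{G,\cI}[M]_{\cI}[X]_{G,\cI}^\top$ by at most $C\eta_p$ in Frobenius norm.
The latter matrix has rank at most $r_G$.
Because $0\preceq[K]_G\preceq[W]_G$, its spectral norm is at most $\Lambda_G+C\eta_p$.
Therefore,
\begin{equation}\label{eq:frob}
  \norm{[K]_G}_F\le\sqrt{r_G}\,\Lambda_G+C\eta_p.
\end{equation}

Let $\tau=\theta r_G\lambda_G^2/(D|G|)$ and $S=\{(i,j)\in G\times G:K_{ij}\ge\tau\}$.
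By the first part of \eqref{eq:moments}, the pairs outside $S$ contribute at most $\theta r_G\lambda_G$ to $\sum Q_{ij}K_{ij}$.
The Cauchy--Schwarz inequality then yields
\begin{equation*}
  (1-\theta)r_G\lambda_G-Cp^{-v}\le\sum_{(i,j)\in S}Q_{ij}K_{ij}\le\frac{r_GC_G}{|G|}\,|S|^{1/2}\,\norm{[K]_G}_F.
\end{equation*}
Using \eqref{eq:frob} and $|S|^{1/2}\le|G|$, we obtain
\begin{equation*}
  \frac{|S|^{1/2}}{|G|}\ge\alpha-C\eta_p,\qquad\text{where }\alpha=\frac{(1-\theta)\lambda_G}{\sqrt{r_G}\,C_G\Lambda_G}\le1.
\end{equation*}
Hence, $|S|/|G|^2\ge\alpha^2-C\eta_p$.
All but at most $s_g|G|$ pairs of $S$ have $W_{ij}=0$, and for those pairs $[A_{\bOmega}]_{i,j}=K_{ij}\ge\tau$.
Since $s_g/|G|\le C\eta_p$, this proves \eqref{eq:within}.

\medskip
We turn to \eqref{eq:between}.
The $(\cI,\cI^c)$ block of $\Phi M-\bI$ is
\begin{equation*}
  [\Phi]_{\cI}[M]_{\cI,\cI^c}+L^\top[X]_{G,\cI^c}[M]_{\cI^c}.
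\end{equation*}
By Lemma \ref{lem:basic}, both this block and its second term have spectral norm at most $C\eta_p$.
Since $[\Phi]_{\cI}$ has a bounded inverse, $\norm{[M]_{\cI,\cI^c}}_2\le C\eta_p$.
For $k\in G$ and $l\notin G$, we have $[\bB]_{l,\cI}=0$, and thus
\begin{equation}\label{eq:offblock}
\begin{split}
  \big|[\bB M\bB^\top]_{k,l}\big|
  &\le\Big(\norm{[\bB]_{k,\cI}}_2\norm{[M]_{\cI,\cI^c}}_2+\norm{[\bB]_{k,\cI^c}}_2\norm{M}_2\Big)\norm{[\bB]_{l,\cdot}}_2\\
  &\le C\big(p^{-v/2}\eta_p+p^{-1/2}\big)p^{-v/2}\le C\eta_p\,p^{-v}.
\end{split}
\end{equation}
As $G$ is arbitrary, \eqref{eq:offblock} holds whenever $g_k\ne g_l$.

Call $(i,j)\in G\times G^c$ \emph{exceptional} if $i,j\in\bar H$ for some group $H$.
The choice $H=G$ accounts for at most $|G|s_b$ pairs.
For the other groups, $\sum_{H\ne G}|G\cap\bar H|\le s_b$, since each term counts nonzero rows of $[W]_{G,H}$.
Moreover, $|\bar H|\le|H|+s_b\le Cp^v$.
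Thus, there are at most $Cs_bp^v$ exceptional pairs, which is a proportion of at most $Cs_bp^{-1}$ of $G\times G^c$.

If $(i,j)$ is not exceptional, then $W_{ij}=0$, and $W_{ik}W_{lj}\ne0$ forces $g_k\ne g_l$.
Each row of $W$ has at most $s_g+s_b$ nonzero entries and Euclidean norm at most $C$, so its absolute sum is at most $C\sqrt{s_b}$.
By \eqref{eq:offblock},
\begin{equation*}
  |\bOmega_{ij}|=\Big|\sum_{k,l}W_{ik}[\bB M\bB^\top]_{k,l}W_{lj}\Big|\le Cs_b\eta_p\,p^{-v}.
\end{equation*}
Enlarging $C$ to make the inequalities strict proves \eqref{eq:between}.
$\blacksquare$

\subsection{Proofs of Corollary \ref{cor:OK} and Theorem \ref{thm:sample}}

\noindent\textbf{Proof of Corollary \ref{cor:OK}.}
Since $s_b\eta_p\to0$, \eqref{eq:between} gives \eqref{eq:OK-between}.
Let $m=\min(R_G,16r_G^2-1)$ and $\theta=\sqrt m/(4r_G)$, so that the threshold in \eqref{eq:within} is $\delta_G^*/|G|$.
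Then $\theta^2\le m/(m+1)$, and hence $1-\theta\ge(1-\theta^2)/2\ge1/(4R_G)$.
Also, $\lambda_G\le\Lambda_G\le s_g\norm{[W]_G}_{\max}$.
Therefore,
\begin{equation*}
  \frac{(1-\theta)^2\lambda_G^2}{r_GC_G^2\Lambda_G^2}
  \ge\frac{\lambda_G^4}{16R_G^3C_G^2s_g^4\norm{[W]_G}_{\max}^4}
  =16R_G^3\cdot\frac{(\gamma_G^*)^2}{s_g^4R_G^6}.
\end{equation*}
The last fraction is bounded away from zero, so the spare factor $16R_G^3$ absorbs the term $C\eta_p$ for large $p$.
This proves \eqref{eq:OK-within} for $(\delta_G^*,\gamma_G^*)$, with $\epsilon_{1,p}=p^{-2v}$ and $\epsilon_{2,p}=s_gp^{-v}$.
For the finitely many remaining $p$, enlarge $\epsilon_{2,p}$ and $\epsilon_{4,p}$.
Finally, $R_G<16r_G^2$ gives $\delta_G^*=\delta_G$, and $D\ge1$ gives $\gamma_G^*\ge\gamma_G$.
$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sample}.}
The map $x\mapsto\max(-x,0)$ is $1$-Lipschitz.
It therefore suffices to add $\norm{\widehat{\bOmega}-\bOmega}_{\max}$ to $\epsilon_{1,p}$ and $\epsilon_{3,p}$.
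$\blacksquare$

\subsection{Proof of Proposition \ref{prop:sharp}}

\noindent\textbf{Proof of Proposition \ref{prop:sharp}.}
For (a), multiplication by $t$ divides $\lambda_G$, $\norm{[W]_G}_{\max}$, and $D$ by $t$, and so it multiplies $\gamma_G$ by $t$.
For a large fixed $t$, the right-hand side of \eqref{eq:OK-within} exceeds one for all large $p$.

For (b), fix a rational $a>0$ with $2a<(64q)^{-2}(r_c+q)^{-6}$ and a small rational $\varepsilon\in(0,1/r_c)$.
Take $n$ groups of size $n$, so that $p=n^2$ and $v=1/2$, where $n\to\infty$ through values for which $n/q$, $an/q$, and $\varepsilon n$ are integers.
We define two matrices with unit columns.
\begin{itemize}
\item The columns of $L_0\in\mathbb R^{n\times q}$ have disjoint supports of size $n/q$.
In each column, $an/q$ entries equal $\sqrt{(2-a)q/n}$, and the other nonzero entries equal $\sqrt{(1-a)q/n}$.
We call the $an$ rows containing the larger value \emph{heavy}.
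\item The columns of $V_0\in\mathbb R^{n\times r_c}$ have disjoint supports of size $\varepsilon n$, with all nonzero entries equal to $(\varepsilon n)^{-1/2}$.
\end{itemize}
Obtain $L$ and $V$ by replacing every zero entry with $\varepsilon n^{-1/2}$ and rescaling the columns to unit length.
Set
\begin{equation*}
  \bB=\big(n^{-1/2}\mathbf 1_n\otimes V,\ \ \bI_n\otimes L\big),\qquad
  \bSigma_F=\diag(p\bI_{r_c},\,n\bI_{nq}),\qquad \bSigma_u=\bI_p.
\end{equation*}

The entries of $V_0^\top L_0$ are at most $\sqrt{2q\varepsilon}$, and the modification moves each column by at most $2\varepsilon$.
The diagonal blocks of $\bB^\top\bB$ are $V^\top V$ and $\bI_n\otimes L^\top L$, and its off-diagonal block has norm $\norm{V^\top L}_2$.
Hence, $\norm{\bB^\top\bB-\bI}_2\le\kappa$, where $\kappa=c\sqrt\varepsilon$ and $c$ depends only on $r_c$ and $q$.
Choose $\varepsilon$ so small that $\kappa<1$ and
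\begin{equation}\label{eq:eps}
  \frac{1-a+\varepsilon^2}{1-\kappa}<\frac1{1+\kappa}.
\end{equation}
Then Assumption \ref{ass:main} holds with $s_g=s_b=1$.
Moreover, $\lambda_G=\norm{[W]_G}_{\max}=1$, $1\le D\le1+\kappa$, and $C_G\le2q$ for large $n$.
Thus, $\gamma_G\ge1/(64q)$.
Since $R_G\ge16q^2$, we also have $\delta_G\ge q/(1+\kappa)$.

If row $i$ is not heavy, then $n\norm{[\bB]_{i,\cdot}}_2^2\le q(1-a+\varepsilon^2)+r_c/(\varepsilon n)$.
Since $\norm{M}_2\le1/(1-\kappa)$, any two such rows satisfy
\begin{equation*}
  n[A_{\bOmega}]_{i,j}\le n|K_{ij}|\le\frac{q(1-a+\varepsilon^2)}{1-\kappa}+o(1).
\end{equation*}
By \eqref{eq:eps}, for any $\epsilon_{1,p}=o(1/n)$ and all large $n$, only pairs involving a heavy row can reach the threshold $\delta_G/n-\epsilon_{1,p}$.
The left-hand side of \eqref{eq:OK-within} is then at most $2a$, whereas its right-hand side is at least $(64q)^{-2}(r_c+q)^{-6}-o(1)$.
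This exceeds $2a$ for large $n$.
$\blacksquare$

\end{document}
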